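# The points interpolated by a varying index coefficient quantile fit: a determinantal law and its sharp range

Claude

*Autonomous unpublished manuscript*

**Abstract.** For given loadings, the spline estimator in a varying index coefficient quantile model passes exactly through $k$ of the $n$ observations, where $k$ is the number of spline coefficients. These observations alone determine the derivative of the fit with respect to the loadings. We ask how they are distributed. Under smoothness conditions, their covariates are close in total variation to a determinantal point process whenever $k=o(n^{2/3})$. This range is exact, with no logarithmic gap: for normal errors, at every quantile level, the approximation fails once $k$ is of order $n^{2/3}$. The proof uses no density approximation for the estimator. As an application, we show that the derivative of the fit is a random interpolant. Its approximating law is centered at the usual density-weighted projection but does not concentrate there.

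## 1. Introduction

Semiparametric quantile models are commonly fitted by expanding the unknown functions in a basis and solving a linear program. One example is the varying index coefficient model (VICM) of Ma and Song [16], whose quantile version was studied by Li and Lv [14]. At level $\tau\in(0,1)$ it reads

$$Q_\tau(Y\mid X,Z)=\sum_{l=1}^d m_l(Z^T\beta_l)X_l,\qquad X_1\equiv1. \tag{1.1}$$

The case $d=1$ is the single index model.

For given loadings $\beta$, Li and Lv expand each $m_l$ in $J$ B-splines and compute the $k=dJ$ coefficients $\hat\lambda(\beta)$ by linear quantile regression. Their estimating equation for $\beta$ contains the derivative $\partial\hat\lambda/\partial\beta$. A regression quantile interpolates $k$ observations, and this derivative is a function of those observations only. Which observations are they, and how does the answer change as knots are added?

For a fixed number of regressors, the starting point is the finite-sample density of Koenker and Bassett [12], which is a sum over all possible interpolated sets. Knight [11], the closest earlier work, obtained the limit law of the interpolated covariates in fixed dimension, allowing misspecification. Portnoy [17] gave a nearly root-$n$ approximation to the density of the estimator, again in fixed dimension. In his calculation each set is weighted by a squared determinant times a product of error densities.

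The route through the finite-sample density uses a local limit theorem for the $k$-dimensional gradient of the loss. In growing dimension, the saddlepoint bound of Katsevich [10] has leading error $k^2/n$, so that route naturally stops at $k\asymp n^{1/2}$.

We show that the determinantal law survives well past this point, and we find where it ends. Up to terms tending to zero, its Hellinger distance from the true law is at most $Ck^{3/2}/n$. Under an explicit condition on the error density, which normal errors always satisfy, the distance is also at least $c\min(1,k^{3/2}/n)$.

The proof has three steps.

1. We freeze the signs of observations far from the fit, as in the algorithm of Portnoy and Koenker [18], and show that their total gradient contains an independent Gaussian summand. This randomizes the linear program. Randomized linear programs were used to sample determinantal processes in [8].
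2. Integration by parts gives the effect of replacing one interpolated point. Relative to the determinantal law, the effect is of order $k/n$, because the terms of order $(k/n)^{1/2}$ average out.
3. A Poincaré inequality adds these $k$ effects in squares, giving $k^3/n^2$. A reverse inequality gives the lower bound.

Section 2 states the two bounds. Section 3 treats the derivative, and Section 4 discusses the scope of the results. The conditions and all proofs are in the Appendix.

## 2. The Interpolated Points in the Quantile VICM

### 2.1. The fit and the reference law

Let $(\xi_i,Y_i)$, $1\le i\le n$, be independent copies of $(\xi,Y)$, where $\xi=(X,Z)$ has law $\mu$. Fix $\beta$ and put $U_l=Z^T\beta_l\in[0,1]$. Let $B=(B_1,\dots,B_J)^T$ be the B-splines of order $q\ge2$ with equally spaced knots, and let

$$D(\xi)=\big(B_j(U_l)X_l\big)_{j\le J,\,l\le d}\in\mathbb R^k,\qquad D_i=D(\xi_i).$$

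The numbers $d,q,\tau$ are fixed. The number $J$, the law of the data and the dimension of $Z$ may depend on $n$.

With $\psi_\tau(t)=\tau-1\{t\le0\}$ and $\rho_\tau(t)=t\psi_\tau(t)$, the estimator is

$$\hat\lambda\in\arg\min_\lambda\sum_{i=1}^n\rho_\tau(Y_i-D_i^T\lambda). \tag{2.1}$$

Call the fit *regular* if the set $I$ of zero residuals has $k$ elements, the vectors $D_i$, $i\in I$, are linearly independent, and

$$\sum_{i\notin I}\psi_\tau(Y_i-D_i^T\hat\lambda)D_i+\sum_{i\in I}u_iD_i=0\quad\text{for some }u_i\in(\tau-1,\tau).$$

A regular fit is the unique minimizer. Let $\hat H$ list the covariates $\xi_i$, $i\in I$, in random order, with any convention if the fit is not regular. Write $\mathsf P$ for the law of $\hat H$.

Let $\lambda^*$ be the population minimizer, and let $f(\cdot\mid\xi)$ be the conditional density of $e=Y-D^T\lambda^*$. Denote its value and first two derivatives at zero by $f_0,f_1,f_2$. Put

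$$d\nu=f_0\,d\mu,\qquad \Omega=E(f_0DD^T),\qquad K(\xi,\xi')=D(\xi)^T\Omega^{-1}D(\xi').$$

Then $K$ is the kernel of the orthogonal projection $\Pi$ of $L^2(\nu)$ onto the spline space $\mathcal S=\{D^T\lambda:\lambda\in\mathbb R^k\}$.

For $H=(\xi_1,\dots,\xi_k)$, let $D_H$ be the matrix with rows $D_i^T$. The determinantal process with kernel $K$ has law

$$\mathsf Q(dH)=\frac{\det(D_H)^2}{k!\,\det\Omega}\,\nu(d\xi_1)\cdots\nu(d\xi_k). \tag{2.2}$$

### 2.2. Theoretical properties

Let $\mathsf h^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$. This tends to zero exactly when the total variation distance does. Conditions (C1)–(C3) of the Appendix require a design density bounded above and below, a smooth error density, and $J\le n^{1-a}$ for some $a>0$. They place no restriction on how fast the dimension of $Z$ grows.

**Theorem 2.1.** *Under (C1)–(C3), the fit is regular with probability tending to one, and*

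$$\mathsf h(\mathsf P,\mathsf Q)\le C\,\frac{J^{3/2}}{n}+o(1).$$

This theorem does not require model (1.1) to hold. The next one shows that its range cannot be enlarged even when the model holds with errors independent of the covariates.

**Theorem 2.2.** *Assume (C1), (C3) and $J\to\infty$. Let $Y=\sum_lm_l(U_l)X_l+\varepsilon$ with fixed $m_l\in C^2[0,1]$. Let $\varepsilon$ be independent of $\xi$, with $\tau$th quantile zero and a fixed density $f_\varepsilon$ that is positive and $C^3$ near zero. Suppose that*

$$\tau(1-\tau)f_\varepsilon''(0)+(2\tau-1)f_\varepsilon(0)f_\varepsilon'(0)\ne0. \tag{2.3}$$

*Then (C2) holds for large $n$, and*

$$\mathsf h(\mathsf P,\mathsf Q)\ge c\min\Big(1,\frac{J^{3/2}}n\Big)-o(1).$$

*Hence $\|\mathsf P-\mathsf Q\|_{TV}\to0$ if and only if $J=o(n^{2/3})$.*

**Remark 2.1.** At the median, (2.3) says that $f_\varepsilon''(0)\neq0$. For normal errors it holds at every level. By symmetry take $x=\Phi^{-1}(\tau)\ge0$. The left side of (2.3) has the sign of $\tau(1-\tau)(x^2-1)-(2\tau-1)x\varphi(x)$, which is plainly negative for $x\le1$. For $x>1$ it is negative because $1-\tau<\varphi(x)/x$ and $(1-\tau)(1+x^2)\le1$.

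## 3. The Derivative of the Fit with Respect to the Loadings

Move the loadings in a direction $\dot\beta$, and define

$$W_\lambda(\xi)=\sum_{l=1}^d B'(U_l)^T\lambda_l\,X_l\,Z^T\dot\beta_l .$$

Let $I_HW$ be the element of $\mathcal S$ that agrees with a function $W$ at the points of $H$. Almost surely no sample index lies on a knot. A regular fit then keeps its interpolated set under small changes of $\beta$. Differentiating the $k$ interpolation equations gives

$$D^T\partial_{\dot\beta}\hat\lambda=-I_{\hat H}W_{\hat\lambda}. \tag{3.1}$$

Norms in this section are those of $L^2(\nu)$.

**Theorem 3.1.** *Assume (C1), (C2) and $J^2\log^8n=o(n)$. Let $H\sim\mathsf Q$ be independent of the data.*

*(i) The laws of $(\hat\lambda,\,D^T\partial_{\dot\beta}\hat\lambda)$ and $(\hat\lambda,\,-I_HW_{\hat\lambda})$ are at total variation distance $o(1)$.*

*(ii) For $W\in L^2(\nu)$ and $R=W-\Pi W$,*

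$$E\,I_HW=\Pi W,\qquad E\|I_HW-\Pi W\|^2\le k\|R\|^2.$$

*(iii) If $R\ne0$, then for every $t>0$,*

$$P\big(\|I_HW-\Pi W\|\le t\|R\|\big)\le4t^2+\frac{C\int R^4d\nu}{J\|R\|^4}.$$

Part (ii) is the identity of Ermakov and Zolotukhin [7]; see also [5]. Part (i) makes it applicable to regression quantiles.

**Remark 3.1.** Suppose that $J\to\infty$ and that, with probability tending to one, $W_{\hat\lambda}$ is uniformly bounded and at distance at least $c$ from $\mathcal S$. Then $R$ is bounded by Lemma A.1. Parts (i) and (iii) show that (3.1) stays away from $-\Pi W_{\hat\lambda}$ in probability.

The proof of Lemma 2 in the supplement to [14] replaces the derivative by such a projection. That replacement is therefore not valid for the exact derivative. This does not by itself contradict the limit theorem for $\hat\beta$ in [14], because the derivative there multiplies an approximate first-order condition of (2.1).

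## 4. Concluding Remarks

The interpolated covariates follow the law (2.2) up to $o(n^{2/3})$ spline coefficients, and in general no further. The range $J\ll n^{1/4}$ used in [14] lies well inside this limit.

Our conditions are stronger than those of [14] in two respects. The indices and the nonconstant regressors must have a joint density, which excludes discrete regressors and linearly dependent loadings. The error density must have three derivatives. Also, the loadings are held fixed rather than estimated from the same sample. We have not determined the threshold when (2.3) fails, or the limiting distance when $J^{3/2}/n$ tends to a positive constant.

## Appendix: Regularity Conditions and Proofs

The following conditions involve a fixed $a\in(0,1/2)$.

**(C1)** The vector $(U_1,\dots,U_d,X_2,\dots,X_d)$ takes values in $[0,1]^d\times[-1,1]^{d-1}$ and has a density between $a$ and $1/a$ there.

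**(C2)** $E\{\psi_\tau(e)D\}=0$. On $[-a,a]$, the density $f(\cdot\mid\xi)$ is at least $a$, and its derivatives of orders $0$ to $3$ are bounded by $1/a$.

**(C3)** $J\le n^{1-a}$.

Throughout, $n$ is large and the constants $c,C$ do not depend on $n$. For vectors, $|\cdot|_r$ is the $\ell_r$ norm. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Put

$$N=n/J,\qquad \delta=N^{-1/2}\log^4n,\qquad \Delta=\delta^3+n^{-1/2},\qquad \bar\tau=\tau-\tfrac12 .$$

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A *cell* is an interval between consecutive knots. On each cell exactly $q$ B-splines are *active*, meaning not identically zero. The vector $\mathbf 1\in\mathbb R^k$ has ones in the block $l=1$ and zeros elsewhere. We often use

$$\mathbf 1^TD=1,\qquad |D|_1\le d,\qquad |E(hD)|_\infty\le CJ^{-1}\sup|h|.$$

### A.1. Splines and the reference law

**Lemma A.1.** *Let $h(\xi)$ lie between two positive constants, and let $\Omega_h=E(hDD^T)$. Then the eigenvalues of $\Omega_h$ lie in $[c/J,C/J]$, and $\|\Omega_h^{-1}\|_\infty\le CJ$.*

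*Proof.* Under the uniform law on the box in (C1), the $d$ blocks are orthogonal. The eigenvalue bounds therefore follow from the B-spline stability relation $\int(B^Tt)^2\asymp|t|_2^2/J$ [6, Ch. 5].

Let $\Omega_ht=x$ with $|x|_\infty\le1/J$. Then $|t|_2\le C\sqrt J$, so $|t|_1\le CJ$. Entries of $\Omega_h$ outside the diagonal blocks are $O(J^{-2})$ by (C1). Hence each diagonal block satisfies $|(\Omega_h)_{ll}t_l|_\infty\le C/J$.

The matrix $J(\Omega_h)_{ll}$ has bounded bandwidth and spectrum in $[c,C]$. The entries of its inverse thus decay geometrically away from the diagonal [4], which gives $|t|_\infty\le C$. ∎

Define $\Sigma=E\{\psi_\tau(e)^2DD^T\}$ and $L(\xi,\xi')=D(\xi)^T\Omega^{-1}\Sigma\Omega^{-1}D(\xi')$. Let $\bar D(\xi)$ be the 0–1 vector marking the $dq$ splines active at $\xi$. With absolute values taken entrywise, put

$$\bar K(\xi,\xi')=\bar D(\xi)^T\big\{|\Omega^{-1}|+|\Omega^{-1}|E(\bar D\bar D^T)|\Omega^{-1}|\big\}\bar D(\xi').$$

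Lemma A.1 gives

$$|K|,\,|L|\le\bar K\le CJ,\qquad \int\bar K(\xi,\cdot)\,d\nu\le C,\qquad K(\xi,\xi)\ge cJ. \tag{A.1}$$

Let $\Psi=\det(D_H)/(k!\det\Omega)^{1/2}$, a unit vector of $L^2(\nu^k)$. Let $\Pi_i$ denote $\Pi$ acting on the $i$th variable. Given $H\sim\mathsf Q$, form $H'$ by redrawing $\xi_1$ from its conditional law given the other points. The pair $(H,H')$ is exchangeable.

**Lemma A.2.** *Let $\phi\in L^2(\mathsf Q)$ be symmetric.*

*(i) $\operatorname{Var}_{\mathsf Q}\phi\le\frac k2E\{\phi(H)-\phi(H')\}^2$.*

*(ii) If $\phi$ is a sum of bounded functions of at most two points, then $\operatorname{Var}_{\mathsf Q}\phi\ge\frac k2\|(1-\Pi_1)(\phi\Psi)\|^2$.*

*(iii) Let $\ell$ be a symmetric probability density with respect to $\mathsf Q$ that changes by at most a factor $C_0$ when one point is replaced. Then the $j$th correlation function of $\ell\mathsf Q$ with respect to $\nu^j$ is at most $(CJ)^j$, with $C$ independent of $j$.*

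On a finite space, (i) is a case of the spectral gap bound in [1].

*Proof.* The function $\Pi_1\cdots\Pi_k(\phi\Psi)$ is an antisymmetric element of $\mathcal S^{\otimes k}$. It is therefore a multiple of $\Psi$, namely $(E\phi)\Psi$. Thus $\operatorname{Var}\phi=\|(1-\Pi_1\cdots\Pi_k)(\phi\Psi)\|^2$. The $\Pi_i$ commute, so this is at most $k\|(1-\Pi_1)(\phi\Psi)\|^2$.

The function $E(\phi\mid\xi_2,\dots,\xi_k)\Psi$ lies in the range of $\Pi_1$. The last squared norm is therefore at most $E\operatorname{Var}(\phi\mid\xi_2,\dots,\xi_k)$. This proves (i).

In (ii), any product of three distinct operators $1-\Pi_i$ annihilates $\phi\Psi$. So $\phi\Psi$ lies in the eigenspaces of $\sum_i(1-\Pi_i)$ with eigenvalues $0,1,2$. Hence $\sum_i\|(1-\Pi_i)(\phi\Psi)\|^2\le2\operatorname{Var}\phi$.

For (iii) we use the domination theorem of Lyons and Goldman [9, 15]: the determinantal processes of two nested finite-dimensional subspaces can be coupled so that the smaller is contained in the larger. Under $\mathsf Q$, given $\xi_1,\dots,\xi_j$, the other points form the process of the subspace of $\mathcal S$ vanishing at $\xi_1,\dots,\xi_j$. So $j$ replacements turn the conditioned configuration into one with law $\mathsf Q$, and $E_{\mathsf Q}(\ell\mid\xi_1,\dots,\xi_j)\le C_0^j$. Finally, the correlation function of $\mathsf Q$ is at most $\prod_iK(\xi_i,\xi_i)$ by Hadamard's inequality. ∎

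Put $\Upsilon=J^{-1}\sum_{i\ge2}\bar K(\xi_1,\xi_i)$. In the expansion of $\Upsilon^4$, the terms with $j$ distinct indices have total expectation at most $CJ^{-4}k^{-1}J^{j+1}J^{4-j}$, by (A.1) and part (iii). Hence

$$E\Upsilon^4\le C\quad\text{under }\mathsf Q\text{ and under every }\ell\mathsf Q\text{ as in (iii)}. \tag{A.2}$$

### A.2. A Gaussian summand

We say that a random vector *has the factor* $\Gamma$ if its law is within negligible total variation distance of $\mathrm N(0,\Gamma)*\pi$ for some probability law $\pi$. It then has every smaller factor too. The next lemma starts by splitting a smooth component off each observation, as in [2].

**Lemma A.3.** *Fix $c_0>0$. For $m\ge c_0n$, the sum $D_1+\dots+D_m$ has the factor $cN(\log n)^{-2}(I-\mathbf 1\mathbf 1^T/J)$.*

*Proof. Step 1: a fact in fixed dimension.* Consider a fixed law with all moments and nonsingular covariance $\Gamma$. Suppose some convolution power of it has a nonzero absolutely continuous part. Then the normalized sum of $M$ copies has Edgeworth expansions of every order in total variation [3, §19].

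Each expansion has the form

$$\Big\{1+\sum_iM^{-i/2}P_i(\partial)\Big\}\varphi_\Gamma=\varphi_{\Gamma/2}*\Big\{1+\sum_iM^{-i/2}P_i(\partial)\Big\}\varphi_{\Gamma/2},$$

where the $P_i$ are polynomials without constant term and $\varphi_\Gamma$ is the normal density. The last convolution factor has mass one and is nonnegative on a ball of radius $M^c$. Its negative part is thus smaller than any power of $M$. So if $M\ge n^c$, the unnormalized sum has the factor $M\Gamma/2$.

We apply this $O(J\log n)$ times to three fixed laws, so the total error is negligible.

*Step 2: the blocks $l\ge2$.* By (C1), each observation can be drawn from the uniform law on the box with a fixed positive probability. Outside a negligible event there are at least $cn$ such draws, and we use only these. Their $d$ blocks are independent. Put $M=\lfloor c_1N/\log n\rfloor$ with $c_1$ small.

On cell $i$, in the local coordinate $t\in[0,1]$, we have $B=A_i(1,t,\dots,t^{q-1})^T$. Here $A_i$ is an isomorphism onto the coordinates of the active splines, and $A_i$ and its inverse are uniformly bounded.

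Outside a negligible event each cell receives at least $M$ values of $U_l$. The $q$-fold convolution of the law of $X_l(1,t,\dots,t^{q-1})$ has a density, by the Vandermonde determinant. Step 1 therefore gives the factor $cMI$ in block $l$.

*Step 3: the block $l=1$.* Write the uniform law on $[0,1]$ as a mixture of three kinds of components:

- the uniform law on each single cell;
- the uniform law on the union of cells $i$ and $i+2^h$, for all possible $i$ and $h\ge1$;
- a remainder.

Each cell occurs $O(\log n)$ times, so every component of the first two kinds can be given weight $c/(J\log n)$. Outside a negligible event each of them is drawn at least $M$ times. Condition on these labels.

Let $\mathbf t=(t,\dots,t^{q-1})$. Applied to $\mathbf t$, Step 1 gives each cell a factor $cM$ times the projection onto the zero-sum vectors in its active coordinates.

Let $x_i$ be the left endpoint of cell $i$, and put $w_{i,h}=B(x_{i+2^h})-B(x_i)$. We construct, by induction on $h$, independent Gaussian summands with covariances $3\kappa Mw_{i,h}w_{i,h}^T$, for a small constant $\kappa$. One third of each is kept. One third is passed to each of the at most two vectors of the next level that contain $w_{i,h}$ as a half.

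For $h=0$, continuity of $B$ makes $w_{i,0}$ a bounded zero-sum vector in the active coordinates of cell $i$. Half of the factor of that cell then suffices.

For $h\ge1$ we have $w_{i,h}=w_{i,h-1}+w_{i+2^{h-1},h-1}$. The two parts passed up therefore contain a Gaussian summand with covariance $\frac12\kappa Mw_{i,h}w_{i,h}^T$. Divide it equally among $M$ draws from the union of cells $i$ and $i+2^h$. Each resulting term is an affine image of

$$\big(\iota+\sqrt{\kappa/2}\,g,\ \iota\mathbf t,\ (1-\iota)\mathbf t\big),$$

where $\iota$ is a fair 0–1 variable, $g$ is standard normal, and the first coordinate vector is sent to $w_{i,h}$. This law satisfies the hypotheses of Step 1. Its covariance is at least $c_qI$ whatever the value of $\kappa$. Taking $\kappa\le c_q/6$ completes the induction.

It remains to bound the covariance that was kept. For $z\in\mathbb R^J$, let $y_i=z^TB(x_i)$, and let $o_i$ be the oscillation of $z$ over the coordinates active on cell $i$. The kept quadratic form is at least

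$$cM\Big\{\sum_io_i^2+\sum_{h,i}(y_{i+2^h}-y_i)^2\Big\}.$$

Write a gap $j$ in binary and apply Cauchy–Schwarz. This bounds $\sum_i(y_{i+j}-y_i)^2$ by $C\log n$ times the double sum. Averaging over $j$ gives the same bound for $\sum_i(y_i-\bar y)^2$, where $\bar y$ is the mean of the $y_i$.

Every coordinate of $z$ active on cell $i$ is within $o_i$ of $y_i$. The form is therefore at least $cM(\log n)^{-1}\sum_j(z_j-\bar y)^2$, which proves the lemma. ∎

### A.3. An auxiliary problem

Call a point $(\xi,e)$ *far* if $|e|>\sqrt\delta$, and put $\psi^\circ(e)=\psi_\tau(e)1\{|e|>\sqrt\delta\}$. Let $\gamma$ be the sub-probability law of $\psi_\tau(e)D$ on the event that an observation is far. Let $\tilde f$ agree with $f$ on $[-a,a]$ and be constant beyond each endpoint, so that $a\le\tilde f\le1/a$ on the whole line.

For a configuration $\mathcal N$ of points $(\xi,e)$ and a vector $S\in\mathbb R^k$, consider the convex function

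$$\mathcal L(b)=\sum_{\mathcal N}\big\{\rho_\tau(e-D^Tb)-\rho_\tau(e)+\psi^\circ(e)D^Tb\big\}-S^Tb. \tag{A.3}$$

A far point contributes nothing until $D^Tb$ passes its value $e$. In the *auxiliary problem*, $\mathcal N$ is a Poisson process of intensity $n\tilde f(e\mid\xi)\,de\,\mu(d\xi)$. The vector $S$ is independent of $\mathcal N$ and has the density $\mathsf p$ of the next lemma.

Almost surely the sum in (A.3) is locally finite. It also grows superlinearly. Indeed, small neighborhoods of $k$ linearly independent support points of $D$ each contain infinitely many points with either sign of $e$.

Almost surely no $k+1$ of the hyperplanes $D^Tb=e$ meet. For almost every $S$ the minimizer is unique, and is therefore a vertex of these hyperplanes. A given vertex is a regular minimizer exactly when $S$ lies in a certain translate of the open parallelepiped spanned by its $k$ vectors $D_i$. These parallelepipeds thus tile $\mathbb R^k$ up to a null set.

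**Lemma A.4.** *There is a positive $C^3$ density $\mathsf p$ with the following properties.*

*(i) Every partial derivative of $\mathsf p$ of order $j\le3$ is bounded in absolute value by $\delta^j\mathsf p$.*

*(ii) With $\mathcal E(x)=x\mathsf p(x)-n\int x'\,\mathsf p(x-x')\gamma(dx')$, the integral $\int(|\mathcal E|_\infty-\sqrt nJ^{-1}\mathsf p)_+\,dx$ is negligible.*

*(iii) Let $\mathcal N_0$ consist of the observations that are not far, together with an independent copy of the far part of $\mathcal N$. Let $S_0=\sum_{i\le n}\psi^\circ(e_i)D_i$. With probability tending to one, (A.3) for $(\mathcal N_0,S_0)$ has a regular minimizer. The joint law of this minimizer and its interpolated covariates is within $o(1)$, in total variation, of the corresponding law in the auxiliary problem.*

*Proof.* Put $\sigma^2=N/\log^3n$ and $\sigma_1^2=N/\log^4n$. By (C2), $\gamma$ dominates a fixed multiple of the sum of the laws of $\tau D$ and $(\tau-1)D$. By Lemma A.3, a sum of $m\ge n/2$ far terms therefore has the factor $\sigma^2(I-\mathbf 1\mathbf 1^T/J)$. Let $\zeta\sim\mathrm N(0,\sigma_1^2J)$ be independent of everything else. After adding $\zeta\mathbf 1/J$, the sum has the factor $\sigma_1^2I$.

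*Construction of $\mathsf p$.* Let $S^*$ be a compound Poisson vector with Lévy measure $n\gamma$, plus $\zeta\mathbf 1/J$. Up to negligible distance,

$$S^*=R+\sigma_1(g_1+g_2+g_3)/\sqrt3,$$

where the four terms are independent and the $g_i$ are standard normal vectors. At negligible cost we may assume $|R|_2\le n^2$.

Change the density of each coordinate of each $g_i$ by continuing its logarithm linearly outside $[-\log n,\log n]$ and renormalizing. The cost is again negligible. Let $\mathsf p$ be the resulting density. Placing at most one derivative on each of the three convolution factors proves (i).

For the law of $S^*$, Mecke's formula [13] shows that the vector measure corresponding to $\mathcal E$ is $A\mapsto J^{-1}\mathbf 1\,E(\zeta;\,S^*\in A)$. The two laws are negligibly close and have polynomially bounded second moments, so the two vector measures are negligibly close as well. Since $E(|\zeta|;|\zeta|>\sqrt n)$ is negligible, (ii) follows.

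For (iii) we need one elementary bound. Let $g\sim\mathrm N(0,t^2I)$ on a subspace, and let $W$ be an independent vector in that subspace with $|W|_2\le t$. The chi-square divergence of $g+W$ from $g$ is $E\exp(W^TW'/t^2)-1$, where $W'$ is an independent copy of $W$. Hence

$$d_{TV}(g+W,g)\le|EW|_2/t+\|EWW^T\|_F/t^2. \tag{A.4}$$

*Poissonization.* The number of observations that are not far is binomial with success probability $O(\sqrt\delta)$. So $\mathcal N_0$ is within $o(1)$ of $\mathcal N$ in total variation. Given $\mathcal N_0$, the vector $S_0$ is a sum of $m$ independent far terms, where $m$ is determined by $\mathcal N_0$.

By (C2), a far term $W$ has $|EW|_2\le C\sqrt{\delta/J}$ and $\|EWW^T\|_F\le C/\sqrt J$. By (A.4), adding one more such term to $S_0+\zeta\mathbf 1/J$ changes its law by $o(n^{-1/2})$. The number $m$ differs from an independent Poisson count of the same mean by $O(\sqrt n)$ on average. Therefore

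$$d_{TV}\big((\mathcal N_0,\,S_0+\zeta\mathbf 1/J),\ (\mathcal N,S)\big)\to0. \tag{A.5}$$

*Removal of $\zeta$.* Outside a negligible event, at least $cn$ far terms can be drawn from the equal mixture of the laws of $\tau D$ and $(\tau-1)D$. Among these, the number of the first kind is binomial. Raising that number by one changes the law of $S_0$ by $O(n^{-1/2})$.

Raising it also turns one summand $(\tau-1)D$ into $\tau D$. Apply (A.4) on $\mathbf 1^\perp$ to multiples of $D-\mathbf 1/J$. It shows that these two summands can be replaced by $(\tau-1)\mathbf 1/J$ and $\tau\mathbf 1/J$ at cost $C/(\sigma\sqrt J)$. So, given $\mathcal N_0$ with $m\ge n/2$,

$$d_{TV}(S_0,\,S_0+\mathbf 1/J)\le C/(\sigma\sqrt J).$$

The vector $S_0$ lies on the family of hyperplanes $\{x:\mathbf 1^Tx\in m\tau+\mathbb Z\}$. Let $[x]$ be the point obtained by moving $x$ along $\mathbf 1$ to the nearest of them. Then $[S_0+\zeta\mathbf 1/J]=S_0+\mathrm{round}(\zeta)\mathbf 1/J$, whose law is within $O(\sigma_1/\sigma)=o(1)$ of that of $S_0$. By (A.5), the pair $(\mathcal N_0,S_0)$ is within $o(1)$ of $(\mathcal N,[S])$.

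Finally, fix $\mathcal N$ and a tile $T=\{x_0+\sum_iu_iD_i:u\in(0,1)^k\}$. Since $\mathbf 1^TD_i=1$, for almost every $(u_2,\dots,u_k)$ exactly one $u_1\in(0,1)$ puts the point on a hyperplane of the family. With respect to $|\det D_H|\,du_2\cdots du_k$, the density of $[S]$ at such a point $x$ is $\int_{-1/2}^{1/2}\mathsf p(x+t\mathbf 1/J)\,dt$.

By (i), $\mathsf p$ changes by a factor $e^{O(\delta)}$ as $t$ or $u_1$ varies. Thus $P([S]\in T)\ge e^{-C\delta}P(S\in T)$. The probabilities $P(S\in T)$ sum to one over the tiles, and (iii) follows. ∎

### A.4. Replacing one point

Let $s=f_1/f_0$. When $K$ or $L$ appears without arguments, it is evaluated at $(\xi,\xi)$. Define the vectors

$$z_1=E(f_1KD),\qquad z_2=E\{(\tfrac12f_1L+2\bar\tau f_0K)D\},$$

whose entries are bounded. Define also

$$G(\xi,\xi')=s(\xi)s(\xi')L(\xi,\xi')+\bar\tau\{s(\xi)+s(\xi')\}K(\xi,\xi'),$$

$$g(\xi)=\frac{f_2}{2f_0}L+\bar\tau sK-\bar\tau D^T\Omega^{-1}z_1-sD^T\Omega^{-1}(\Sigma\Omega^{-1}z_1+z_2),$$

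$$\Lambda(H)=\frac1n\Big\{\sum_{i<j}G(\xi_i,\xi_j)+\sum_ig(\xi_i)\Big\}.$$

Let $\Lambda_1$ be the sum of the terms of $\Lambda$ that involve $\xi_1$. By (A.1),

$$|\Lambda_1|\le C(1+\Upsilon)/N. \tag{A.6}$$

**Lemma A.5.** *In the auxiliary problem, let $b$ be the minimizer and let $\tilde{\mathsf P}$ be the law of its interpolated covariates.*

*(i) $\tilde{\mathsf P}=\ell\mathsf Q$, where $\ell$ changes by at most a constant factor $C_0$ when one point is replaced.*

*(ii) $|b|_\infty\le C_1\delta$ with probability tending to one.*

*(iii) There is a set of good configurations, with $\tilde{\mathsf P}$-negligible complement, such that*

$$\log\ell(H')-\log\ell(H)=\Lambda(H')-\Lambda(H)+O(\Delta)$$

*uniformly over good $H,H'$ that differ in one point.*

*Proof. Step 1: the exact density.* For fixed $b$, put

$$T_b=\sum_{\mathcal N}\{\psi_\tau(e-D^Tb)-\psi^\circ(e)\}D,$$

and let $\mathsf p_b$ be the density of $S+T_b$. It inherits property (i) of Lemma A.4. For $u\in(\tau-1,\tau)^k$ define

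$$v=\sum_i\{u_i-\psi^\circ(D_i^Tb)\}D_i,\qquad \omega_H(b,u)=\mathsf p_b(-v)\prod_i\frac{\tilde f(D_i^Tb\mid\xi_i)}{f_0(\xi_i)}.$$

Apply the multivariate Mecke formula to the $k$ interpolated points. The other points again form the Poisson process, and optimality reads $S+T_b=-v$. The changes of variables $e_i=D_i^Tb$ and $u\mapsto v$ each contribute $|\det D_H|$. So $(H,b,u)$ has density

$$\frac{n^k}{k!}\det(D_H)^2\,\omega_H(b,u)\quad\text{with respect to }\nu^k\otimes db\otimes du. \tag{A.7}$$

Thus $\ell=n^k\det\Omega\cdot\mathcal Z$, where $\mathcal Z(H)=\iint\omega_H\,db\,du$.

The same formula defines $\mathcal Z$ for configurations of any size. Inserting a point multiplies the product by a number in $[a^2,a^{-2}]$ and moves $v$ by at most $d$ in $\ell_1$ norm. It therefore changes $\mathcal Z$ by a bounded factor. This proves (i).

*Step 2: good configurations.* Put $r(x)=\mathsf p_b(-v-x)/\mathsf p_b(-v)$. Let $n\gamma_b$ be the sum of $n\gamma$ and the Lévy measure of $T_b$. In $x\mathsf p_b(x)=E\{x\,\mathsf p(x-T_b)\}$, split $x$ as $(x-T_b)+T_b$. Use the definition of $\mathcal E$ for the first part and Mecke's formula for the second. At $x=-v$ this gives

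$$-v=n\int x\,r(x)\,\gamma_b(dx)+\bar{\mathcal E},\qquad \bar{\mathcal E}=\frac{E\,\mathcal E(-v-T_b)}{\mathsf p_b(-v)}. \tag{A.8}$$

By the derivation of (A.7), $\bar{\mathcal E}$ is the conditional mean of $\mathcal E(S)/\mathsf p(S)$ given $(H,b,u)$. By Lemma A.4(ii) and Jensen's inequality, $(|\bar{\mathcal E}|_\infty-\sqrt n/J)_+$ has negligible mean.

Call $H$ *good* if

$$\Big|\sum_i\bar D(\xi_i)\Big|_\infty\le\log n\qquad\text{and}\qquad E\{(|\bar{\mathcal E}|_\infty-\sqrt n/J)_+\mid H\}\le n^{-10}.$$

By Lemma A.2(iii), a given spline is active at $j$ or more points with probability at most $C^j/j!$. Together with Markov's inequality, this shows that the other configurations have negligible probability.

By (C2), $\int x\,\gamma_b(dx)=-\Omega_hb$, where $h(\xi)\in[a,1/a]$ is the average of $\tilde f(\cdot\mid\xi)$ between $0$ and $D^Tb$. Also $r=1+O(\delta)$ on the support of $\gamma_b$, and $\int|x_j|\,\gamma_b(dx)\le C(1+|b|_\infty)/J$ for every coordinate $j$. Equation (A.8) and Lemma A.1 give

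$$|b|_\infty\le C\delta(1+|b|_\infty)+C(|v|_\infty+|\bar{\mathcal E}|_\infty)/N.$$

For good $H$ we have $|v|_\infty\le\log n$. It follows that $P(|b|_\infty>C_1\delta\mid H)\le n^{-10}$, which proves (ii).

*Step 3: conditional moments.* Fix a good $H$. Let $\chi(b)\in[0,1]$ equal one for $|b|_\infty\le C_1\delta$, vanish for $|b|_\infty\ge2C_1\delta$, and have Lipschitz constant $O(1/\delta)$. Write $\langle F\rangle=E(\chi F\mid H)$. The terms caused by $1-\chi$ or $\nabla\chi$ are $O(n^{-9})$ and are absorbed in the errors below. All vector and matrix errors are entrywise.

Put $\theta=-\nabla\mathsf p_b/\mathsf p_b$ and $\Theta=\nabla^2\mathsf p_b/\mathsf p_b$, both evaluated at $-v$. Their entries are at most $\delta$ and $\delta^2$ in absolute value, and

$$r(x)=1+\theta^Tx+\tfrac12x^T\Theta x+O(\delta^3)\qquad(|x|_1\le d).$$

For a generic point $\xi$ write $y=D^Tb$ and $w=D^T\theta$. Let $E_\xi$ integrate over that point only.

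On the support of $\chi$ we have $|y|<\sqrt\delta$. There $v=\sum_iu_iD_i$, and $\gamma_b$ is the law of $\psi_\tau(e-y)D$. Differentiating the compound Poisson law gives

$$\nabla_b\mathsf p_b(x)=-nE_\xi\big[f(y\mid\xi)D\,\{\mathsf p_b(x-\tau D)-\mathsf p_b(x-(\tau-1)D)\}\big].$$

Since $\delta\log n\le N\delta^3$, it follows that

$$\nabla_b\log\omega_H=\sum_is(\xi_i)D_i-n\Omega\theta-nE_\xi\big[(f_1yw+\bar\tau f_0D^T\Theta D)D\big]+O(N\delta^3). \tag{A.9}$$

The $b$-derivatives of each of $\chi b_j\omega_H$, $\chi\theta_j\omega_H$ and $\chi\omega_H$ integrate to zero. The first gives $n\Omega\langle\theta b^T\rangle=I+O(N\delta^3)$.

The function $\theta_j\omega_H$ is $\omega_H$ with $\mathsf p_b$ replaced by $-\partial_j\mathsf p_b$. The same differentiation applies, and a first-order Taylor expansion of $\partial_j\mathsf p_b$ gives $n\Omega\langle\Theta\rangle=O(N\delta^3)$. Because $\|(n\Omega)^{-1}\|_\infty\le C/N$,

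$$\langle\theta b^T\rangle=(n\Omega)^{-1}+O(\delta^3),\qquad\langle\Theta\rangle=O(\delta^3). \tag{A.10}$$

The third identity, combined with (A.9) and (A.10), gives

$$\langle\theta\rangle=(n\Omega)^{-1}\Big\{\sum_is(\xi_i)D_i-z_1\Big\}+O(\delta^3). \tag{A.11}$$

Next expand (A.8). The derivative of $E\{\psi_\tau(e-y)^2\mid\xi\}$ at $y=0$ is $-2\bar\tau f_0$. With $\kappa_3(\xi)=E\{\psi_\tau(e)^3\mid\xi\}$, we get

$$\Omega b=\Sigma\theta+\frac{v+\bar{\mathcal E}}n-E_\xi\big[(\tfrac12f_1y^2+2\bar\tau f_0yw-\tfrac12\kappa_3D^T\Theta D)D\big]+O(\delta^3/J). \tag{A.12}$$

Multiply by $b^T$, apply $\langle\cdot\rangle$ and use (A.10). This gives

$$\langle bb^T\rangle=n^{-1}\Omega^{-1}\Sigma\Omega^{-1}+O(\Delta). \tag{A.13}$$

As $u_i$ ranges over its interval, $\omega_H$ changes by a factor $e^{O(\delta)}$. Hence $\langle u_i\rangle=\bar\tau+O(\delta)$. Applying $\langle\cdot\rangle$ to (A.12) now yields

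$$\langle b\rangle=\Omega^{-1}\Sigma\langle\theta\rangle+(n\Omega)^{-1}\Big\{\bar\tau\sum_iD_i-z_2\Big\}+O(\Delta). \tag{A.14}$$

*Step 4: insertion.* For good $H$ and any $\xi$,

$$\begin{aligned}\frac{\mathcal Z(H\cup\xi)}{\mathcal Z(H)}&=\Big\langle\frac{f(y\mid\xi)}{f_0(\xi)}\int_{\tau-1}^\tau r(tD)\,dt\Big\rangle+O(n^{-10})\\&=1+s\langle y\rangle+\bar\tau\langle w\rangle+\frac{f_2}{2f_0}\langle y^2\rangle+\bar\tau s\langle yw\rangle+O(\Delta)\\&=1+\frac1n\Big\{\sum_iG(\xi,\xi_i)+g(\xi)\Big\}+O(\Delta).\end{aligned}$$

The second line uses $\langle\Theta\rangle=O(\delta^3)$. The third uses (A.10), (A.11), (A.13) and (A.14). The term in braces is $O(J\log n)$, so taking logarithms adds only $O(\Delta)$.

Let $H'$ be good and obtained from $H$ by replacing $\xi_1$ with $\xi$. Then $H\cup\xi=H'\cup\xi_1$. Subtract the two insertion formulas. The terms $G(\xi,\xi_1)$ cancel by symmetry, and (iii) follows. ∎

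### A.5. Proofs of the theorems

On the set $|b|_\infty\le\sqrt\delta/d$, the function (A.3) for $(\mathcal N_0,S_0)$ differs by a constant from the loss in (2.1) at $\lambda^*+b$. By Lemmas A.4(iii) and A.5(ii), with probability tending to one it has a regular minimizer in the interior of that set. By convexity, this minimizer is $\hat\lambda-\lambda^*$. So the fit is regular with probability tending to one, and

$$d_{TV}\big((\hat\lambda-\lambda^*,\hat H),\ (b,H)\big)\to0, \tag{A.15}$$

where $(b,H)$ comes from the auxiliary problem. It is therefore enough to bound $\mathsf h:=\mathsf h(\tilde{\mathsf P},\mathsf Q)$. Put $\varkappa=J^{3/2}/n$, and note that

$$k/N^2=d\varkappa^2,\qquad k\Delta^2=o(\varkappa^2)+o(1).$$

**Proof of Theorem 2.1.** We have $\mathsf h^2\le2\operatorname{Var}_{\mathsf Q}\sqrt\ell$. Lemmas A.2(i) and A.5(i) then give

$$\mathsf h^2\le Ck\,E\Big[\min\{\ell(H),\ell(H')\}\Big(\log\frac{\ell(H')}{\ell(H)}\Big)^2\Big],$$

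where $(H,H')$ is the exchangeable pair under $\mathsf Q$. Pairs containing a configuration that is not good make a negligible contribution. For the other pairs use Lemma A.5(iii), together with $\Lambda(H')-\Lambda(H)=\Lambda_1(H')-\Lambda_1(H)$. By exchangeability, (A.2) and (A.6),

$$\mathsf h^2\le Ck\big(E_{\tilde{\mathsf P}}\Lambda_1^2+\Delta^2\big)+o(1)\le C\varkappa^2+o(1).\qquad∎$$

**Proof of Theorem 2.2.** *Step 1: condition (C2).* Let $F=\sum_lm_l(U_l)X_l$, and choose $\lambda^0$ with $\sup|D^T\lambda^0-F|\le CJ^{-2}$ [6]. On the ball $|\lambda-\lambda^0|_2\le AJ^{-3/2}$, the difference $D^T\lambda-F$ tends to zero uniformly. There the excess check risk is comparable to $E(D^T\lambda-F)^2$.

For large $A$, Lemma A.1 shows that the risk is larger on the boundary of this ball than at its center. So $\lambda^*$ lies inside the ball, and $\sup|D^T\lambda^*-F|\to0$. This gives (C2), after decreasing $a$. It also shows that $f_0,f_1,f_2$ and $E\{\psi_\tau(e)^2\mid\xi\}$ converge uniformly to $f_\varepsilon(0),f_\varepsilon'(0),f_\varepsilon''(0)$ and $\tau(1-\tau)$.

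*Step 2: $\operatorname{Var}_{\mathsf Q}\Lambda\ge c\varkappa^2$.* By Step 1,

$$L(\xi,\xi')=\tau(1-\tau)K(\xi,\xi')/f_\varepsilon(0)+o(1)\bar K(\xi,\xi').$$

Hence $\Lambda=\Lambda^0+\Lambda^\dagger$, where

$$n\Lambda^0=\alpha'\sum_{i<j}K(\xi_i,\xi_j)+\sum_i\{\alpha K(\xi_i,\xi_i)+g_0(\xi_i)\}.$$

Here $\alpha'$ is a constant, $g_0\in\mathcal S$ satisfies $|g_0|\le CJ$, and $\alpha$ is the left side of (2.3) divided by $2f_\varepsilon(0)^2$. The remainder $\Lambda^\dagger$ satisfies (A.6) with $o(1)$ in place of $C$. Its variance is thus $o(\varkappa^2)$, by Lemma A.2(i) and (A.2).

Let $\Lambda_1^0$ collect the terms of $\Lambda^0$ that involve $\xi_1$. Lemma A.2(ii) gives

$$\operatorname{Var}\Lambda^0\ge\tfrac k2\|(1-\Pi_1)(\Lambda_1^0\Psi)\|^2.$$

These functions depend on each point only through the vector in (C1), whose density under $\nu$ is bounded above and below. Fix all these coordinates except the first index of $\xi_1$. Let that index run over one cell, with local coordinate $t\in[0,1]$. Then $\Upsilon$ is constant in $t$, and both $\Psi$ and $\Pi_1(\Lambda_1^0\Psi)$ are polynomials in $t$ of degree less than $q$.

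The function $N\Lambda_1^0$ is a polynomial of degree $2q-2\ge q$, bounded by $C(1+\Upsilon)$. Its leading coefficient is $\alpha J^{-1}z^T\Omega^{-1}z$, where $z$ is the coefficient vector of $t^{q-1}$ in $D$. Since $|z|_2\ge c$, Lemma A.1 and (2.3) bound this coefficient away from zero.

The product of such a polynomial with a nonzero polynomial never has degree less than $q$. By compactness, on $\{\Upsilon\le A\}$,

$$\int_0^1\{(1-\Pi_1)(\Lambda_1^0\Psi)\}^2dt\ge c(A)N^{-2}\int_0^1\Psi^2dt.$$

Integrate over the other coordinates and sum over the cells. By (A.2) we can choose $A$ with $\mathsf Q(\Upsilon\le A)\ge1/2$. Then $\operatorname{Var}\Lambda^0\ge ck/N^2$, as required.

*Step 3: from the variance to the distance.* Let $\phi$ be $\log\ell$ truncated at $\pm(1+\log C_0)$, and let $\mathcal A=\{|\log\ell(H)|>1\}$. Then

$$\operatorname{Var}_{\mathsf Q}\phi\le C\mathsf h^2,\qquad\mathsf Q(\mathcal A)\le C\mathsf h^2.$$

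We claim that, outside a negligible event for the pair $(H,H')$,

$$|(\phi-\Lambda)(H')-(\phi-\Lambda)(H)|\le C\Delta+2|\Lambda(H')-\Lambda(H)|\,1_{\mathcal A}. \tag{A.16}$$

If both values of $\log\ell$ lie below the lower truncation level, then $\mathcal A$ holds and $\phi(H)=\phi(H')$, so (A.16) is immediate. Otherwise both values of $\ell$ are at least $c$. The event that this happens while one of the configurations is not good has negligible probability. For good pairs, (A.16) follows from Lemma A.5(iii), since truncation is a contraction and does not occur outside $\mathcal A$.

The left side of (A.16) is always $O(n)$. Lemma A.2(i), Cauchy–Schwarz, (A.2) and (A.6) now give

$$\operatorname{Var}_{\mathsf Q}(\phi-\Lambda)\le C\varkappa^2\mathsf h+o(\varkappa^2)+o(1).$$

Combined with Step 2, this shows that $c\varkappa^2\le C\mathsf h^2+C\varkappa^2\mathsf h+o(1)$. So either $\mathsf h\ge c'$ or $\mathsf h^2\ge c'\varkappa^2-o(1)$. ∎

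**Proof of Theorem 3.1.** In the auxiliary problem, condition on a value of $b$ with $|b|_\infty\le C_1\delta$. By (A.7), the conditional density of $H$ with respect to $\mathsf Q$ is proportional to $\int\omega_H(b,u)\,du$. This changes by a factor $e^{O(\delta)}$ when one point is replaced.

Apply Lemma A.2(i) to the square root of this density. The squared Hellinger distance from $\mathsf Q$ is then at most $Ck\delta^2=o(1)$. Part (i) follows from Lemma A.5(ii), (A.15) and (3.1).

For (ii), note that $I_HW-\Pi W=I_HR$. Take an orthonormal basis of $\mathcal S$. By Cramer's rule, each coordinate of $I_HR$ is a ratio of two determinants, with one basis function replaced by $R$ in the numerator. Now use Andréief's identity

$$\frac1{k!}\int\det[\phi_i(\xi_j)]\det[\tilde\phi_i(\xi_j)]\,d\nu^k=\det\Big[\int\phi_i\tilde\phi_j\,d\nu\Big].$$

It shows that each coordinate has mean zero and second moment at most $\|R\|^2$. The inequality arises because $\mathsf Q$ omits the set $\{\det D_H=0\}$.

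For (iii), recall that under $\mathsf Q$ a sum $\sum_ih(\xi_i)$ has mean $\int hK\,d\nu$ and variance at most $\int h^2K\,d\nu$. Put

$$A=\sum_i\frac{R(\xi_i)^2}{K(\xi_i,\xi_i)},\qquad V=\sum_i\frac{R(\xi_i)K(\xi_i,\cdot)}{K(\xi_i,\xi_i)}\in\mathcal S.$$

Then $EA=\|R\|^2$, and $\operatorname{Var}A\le CJ^{-1}\int R^4d\nu$ by (A.1). Also $EV=\Pi R=0$. Summing the variance bound over an orthonormal basis gives $E\|V\|^2\le\|R\|^2$.

The reproducing property of $K$ gives $A=\int(I_HR)V\,d\nu$. So $\|I_HR\|\le t\|R\|$ forces either $A\le\|R\|^2/2$ or $\|V\|\ge\|R\|/(2t)$. Chebyshev's inequality completes the proof. ∎

## References

[1] Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Proceedings of STOC 2019*.

[2] Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** 2442–2485.

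[3] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

[4] Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* **43** 491–499.

[5] Dereziński, M., Warmuth, M. K. and Hsu, D. (2022). Unbiased estimators for random design regression. *Journal of Machine Learning Research* **23**.

[6] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

[7] Ermakov, S. M. and Zolotukhin, V. G. (1960). Polynomial approximations and the Monte-Carlo method. *Theory of Probability and Its Applications* **5** 428–431.

[8] Gautier, G., Bardenet, R. and Valko, M. (2017). Zonotope hit-and-run for efficient sampling from projection DPPs. *Proceedings of ICML 2017*.

[9] Goldman, A. (2010). The Palm measure and the Voronoi tessellation for the Ginibre process. *Annals of Applied Probability* **20** 90–128.

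[10] Katsevich, Alexander (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

[11] Knight, K. (2008). Asymptotics of the regression quantile basic solution under misspecification. *Applications of Mathematics* **53** 223–234.

[12] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

[13] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[14] Li, J. and Lv, J. (2018). High-dimensional varying index coefficient quantile regression model. arXiv:1809.00826.

[15] Lyons, R. (2014). Determinantal probability: basic properties and conjectures. *Proceedings of the International Congress of Mathematicians, Seoul*, Vol. IV.

[16] Ma, S. and Song, P. X.-K. (2015). Varying index coefficient models. *Journal of the American Statistical Association* **110** 341–356.

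[17] Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* **40** 1714–1736.

[18] Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. *Statistical Science* **12** 279–300.
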